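# Does the no-go theorem for discretizing neural operators need topology?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Puthawala, de Hoop and Lassas showed that the diffeomorphisms of a Hilbert space have no convergent and continuous discretization by finite-dimensional diffeomorphisms. Their proof combines the connectedness of the general linear group of Hilbert space with topological degree theory. We prove their theorem in a few lines from the rank–nullity theorem, by means of an observation of Halmos on the unilateral shift. The proof gives more: convergence already fails for one linear operator, whether or not the scheme is continuous or the approximants are invertible. We then show that the theorem remains true when only the component of the error inside the approximating subspace is counted. This version, and the known version for the weak topology, follow from the intermediate value theorem.

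## 1 Introduction

A neural operator [6] is a map between function spaces, but every computation with it takes place in a finite-dimensional subspace. A discretization therefore replaces a map $F\colon X\to X$ of a Hilbert space by maps $F_V\colon V\to V$ of finite-dimensional subspaces. When $F$ is a diffeomorphism, as in many generative models, three requirements are natural. Each $F_V$ should be a diffeomorphism, $F_V$ should approach $F$ uniformly on balls as $V$ grows, and $F_V$ should depend continuously on $F$.

The no-go theorem of Furuya, Puthawala, de Hoop and Lassas [1, Theorem 2] says that no scheme, linear or not, meets all three. In this work we trace the impossibility to a dimension count. Every sufficiently large finite-dimensional subspace $V$ contains a unit vector that the unilateral shift sends into $V^\perp$, and no map with values in $V$ can follow it there.

### 1.1 Related work

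The only earlier proof known to us is the one in [1]. It joins the identity to a reflection by a norm-continuous path of invertible operators, citing Kuiper [5] and Putnam and Wintner [8]. It then discretizes the path, computes the Brouwer degree at both ends, and shows through a series of estimates that the degree is locally constant. Our proof of that theorem uses no path, orientation or degree.

The dimension count is due to Halmos [3], who used it to show that the unilateral shift is not quasitriangular. We prove it in full. What we add is the observation that it settles the no-go theorem.

Our extension to the projected error also uses known ideas. Two ways of pairing coordinates into rotation blocks, a form of the Eilenberg swindle, appear in [1, Appendix A.3]. There the blocks turn one after another, whereas we turn them together to obtain norm continuity. Singular Galerkin matrices are produced by a change of sign in [1, Appendix A.2]. We combine these with a standard radial twist and with the classical principle that uniform limits of homeomorphisms of, say, a compact manifold have connected fibers; see [9, 10].

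Uniformity on balls matters. On compact sets, every continuous map can be approximated by maps that factor through finite-dimensional spaces [6, 7]. For injective and bijective neural operators more generally, see [2].

### 1.2 Our contributions

1. We prove the no-go theorem of [1] by linear algebra, with an explicit lower bound on the error and without its continuity hypothesis (Theorem 2).
2. We construct one smooth diffeomorphism whose Galerkin projections stay at a fixed distance from all homeomorphisms. Thus the theorem survives a natural weakening of the notion of convergence (Theorem 3).
3. We reduce the weak-topology version in [1] to the intermediate value theorem (Theorem 4).

The first item is proved in Appendix A.1 and does not depend on the other two.

## 2 Definitions and notation

Hilbert spaces are real, and diffeomorphisms are $C^1$ unless stated otherwise. Let $S(X)$ be the set of finite-dimensional subspaces of a Hilbert space $X$. For a closed subspace $V$, we write $P_V$ for the orthogonal projection onto $V$ and $\overline B_V(r)=\{x\in V:\|x\|\le r\}$.

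As in [1], $S_0(X)$ denotes a subset of $S(X)$ whose members have union $X$, and in which any two members are contained in a third. For real numbers $(y_V)_{V\in S_0(X)}$, we write $\lim_{V\to X}y_V=0$ if for each $\epsilon>0$ there is $V_0\in S_0(X)$ such that $|y_V|<\epsilon$ whenever $V\supset V_0$.

Given $e\in X$ and $V_0\in S_0(X)$, some member of $S_0(X)$ contains both. Hence

$$
y_V\ge \tfrac12 \ \text{ for all } V\in S_0(X) \text{ containing } e
\quad\Longrightarrow\quad
y_V\not\to 0 \ \text{ as } V\to X. \tag{1}
$$

## 3 Category theoretic framework for discretization

We first recall the setting of [1] and state the no-go theorem in a quantitative form. We then turn to a less demanding measure of the error.

### 3.1 No-go theorem for diffeomorphisms of Hilbert spaces

We begin with the result in words.

**Theorem 1 (No-go theorem, informal).** *On each infinite-dimensional Hilbert space there is a linear diffeomorphism that cannot be approximated, uniformly on balls, by self-maps of finite-dimensional subspaces.*

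The following definitions are those of [1, Section 3.1].

**Definition 1 (The two categories).** An object of $\mathcal D$ is a pair $(X,F)$, where $F$ is a diffeomorphism of the Hilbert space $X$. An object of $\mathcal B$ is a triple $(X,S_0(X),(F_V)_{V\in S_0(X)})$, where each $F_V$ is a diffeomorphism of $V$.

The morphisms are induced by linear isomorphisms and by restrictions to closed subspaces. We never use them, so our results hold for arbitrary assignments of objects.

**Definition 2 (Approximation and continuity).** Let $\mathcal A\colon\mathcal D\to\mathcal B$ be a functor of the form $(X,F)\mapsto (X,S_0(X),(F_V)_{V\in S_0(X)})$. It has *property (A)* if, for every $(X,F)$ and every $r>0$,

$$
\lim_{V\to X}\ \sup_{x\in\overline B_V(r)}\|F_V(x)-F(x)\|=0. \tag{A}
$$

It is *continuous* if, for every $r>0$, uniform convergence $F^{(j)}\to F$ on $\overline B_X(r)$ implies uniform convergence $F^{(j)}_V\to F_V$ on $\overline B_V(r)$ for each $V\in S_0(X)$.

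**Theorem 2 (No-go theorem).** *Let $X$ be an infinite-dimensional Hilbert space. There are a linear diffeomorphism $F\colon X\to X$ and a unit vector $e\in X$ such that*

$$
\sup_{x\in\overline B_V(1)}\|f(x)-F(x)\|\ \ge\ \tfrac12 \tag{2}
$$

*for every $V\in S(X)$ containing $e$ and every map $f\colon V\to V$. Consequently, no functor $\mathcal D\to\mathcal B$ has property (A). In particular, no functor $\mathcal D\to\mathcal B$ both has property (A) and is continuous.*

The last sentence is [1, Theorem 2]. The proof is in Appendix A.1. It takes $F=I+\frac12T$, where $T$ is a shift whose range is orthogonal to $e$. The compression of $T$ to $V$ misses $e$, so it has a kernel, and any unit vector in that kernel gives (2).

**Remark 1.** The theorem holds even if $S_0(X)$ is allowed to depend on $F$. Moreover, our $F$ is strongly monotone, since $\langle Fx,x\rangle\ge\frac12\|x\|^2$. The positive result [1, Theorem 3] establishes (A) for strongly monotone neural operator layers, which are compact perturbations of the identity. Theorem 2 shows that compactness cannot be dropped there, whichever scheme is used.

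### 3.2 No-go theorem for the projected error

The bound (2) comes from the component of $F(x)$ orthogonal to $V$. One might hope to escape it by disregarding that component, as in [1, Definition 1(ii)], and requiring only that, for every $(X,F)$ and every $r>0$,

$$
\lim_{V\to X}\ \sup_{x\in\overline B_V(r)}\|F_V(x)-P_VF(x)\|=0. \tag{P}
$$

Property (A) implies (P), because $F_V(x)-P_VF(x)=P_V(F_V(x)-F(x))$. The maps $F_V=P_VF|_V$ satisfy (P) with zero error, so any obstruction must now come from the invertibility of $F_V$. Such an obstruction exists.

**Theorem 3.** *Let $X$ be an infinite-dimensional Hilbert space. There are a $C^\infty$-diffeomorphism $G\colon X\to X$ and a unit vector $e\in X$ such that*

$$
\sup_{x\in\overline B_V(2)}\|f(x)-P_VG(x)\|\ \ge\ \tfrac12 \tag{3}
$$

*for every $V\in S(X)$ with $\|P_Ve\|^2>\frac12$ and every homeomorphism $f\colon V\to V$. Consequently, no functor $\mathcal D\to\mathcal B$, continuous or not, has property (P).*

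The proof is in Appendix A.2. The map $G$ is the identity on the unit ball and a reflection outside the ball of radius $2$. Between the two, $P_VG|_V$ has a second zero. The unit sphere separates this zero from the origin, which keeps every homeomorphism away.

**Remark 2.** The condition $\|P_Ve\|^2>\frac12$ holds for all sufficiently large $V$ even when the union of $S_0(X)$ is merely dense in $X$. Hence (P), and with it (A), also fails for nested Fourier or finite element spaces with dense union.

## 4 Conclusion

The no-go theorem of [1] follows from the fact that an injective linear self-map of a finite-dimensional space is onto. Continuity of the scheme plays no part, because property (A) cannot be met on its own. When the error is projected onto the approximating subspace, invertibility becomes the obstruction, and the intermediate value theorem is enough to detect it. In both cases one explicit diffeomorphism defeats every scheme.

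## A Proofs

### A.1 Proof of Theorem 2

Choose an orthonormal sequence $e_1,e_2,\dots$ in $X$ and put $e=e_1$. Let $T$ be the linear isometry with $Te_n=e_{n+1}$ that fixes every vector orthogonal to all the $e_n$. Its range is orthogonal to $e$. The operator

$$
F=I+\tfrac12T
$$

has the bounded inverse $\sum_{k\ge0}(-\frac12T)^k$, so it is a diffeomorphism.

Let $V\in S(X)$ contain $e$. The linear map $P_VT|_V\colon V\to V$ is not onto, since $\langle P_VTx,e\rangle=\langle Tx,e\rangle=0$ for all $x$. As $V$ is finite-dimensional, its kernel contains a unit vector $x$. Then $Tx$ is a unit vector orthogonal to $V$. For any map $f\colon V\to V$ we have $f(x)-x\in V$, and therefore

$$
\|f(x)-F(x)\|^2=\|f(x)-x\|^2+\|\tfrac12Tx\|^2\ \ge\ \tfrac14 .
$$

This proves (2). Taking $f=F_V$ and using (1), we see that every functor violates (A) at the object $(X,F)$ with $r=1$. ∎

### A.2 Proof of Theorem 3

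*The map.* Let $e=e_1,e_2,\dots$ be an orthonormal sequence in $X$, and let $R_t$ be the $2\times2$ rotation through the angle $t$. On the closed span of the $e_n$, define

$$
M_t=\operatorname{diag}(R_t,R_t,R_t,\dots),\qquad N_t=\operatorname{diag}(1,R_t,R_t,\dots), \tag{4}
$$

and extend both by the identity on the orthogonal complement. These are orthogonal operators. Each has the form $C_0+C_1\cos t+C_2\sin t$ with bounded operators $C_i$, so it is smooth in $t$ in the operator norm. The product $U_t=M_tN_t$ satisfies

$$
U_0=I,\qquad U_\pi x=x-2\langle x,e\rangle e .
$$

Fix a smooth function $\theta\colon\mathbb R\to\mathbb R$ equal to $0$ on $(-\infty,1]$ and to $\pi$ on $[2,\infty)$, and set

$$
G(x)=U_{\theta(\|x\|)}\,x .
$$

Since $G$ preserves norms, it has the inverse $y\mapsto U_{\theta(\|y\|)}^*\,y$. Both maps are smooth away from $0$ and equal the identity on $\overline B_X(1)$. Thus $G$ is a $C^\infty$-diffeomorphism.

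*A second zero.* Let $V\in S(X)$, put $p=P_Ve$, and assume $\|p\|^2>\frac12$. For $x\in V$ we have $P_VU_\pi x=x-2\langle x,p\rangle p$. Hence the continuous function

$$
s\mapsto\det\big(P_VU_{\theta(s)}|_V\big)
$$

equals $1$ at $s=1$ and $1-2\|p\|^2<0$ at $s=2$. It vanishes at some $s\in(1,2)$. Choose $b$ in the kernel of $P_VU_{\theta(s)}|_V$ with $\|b\|=s$. Then $P_VG(b)=0=P_VG(0)$.

*The lower bound.* Suppose that a homeomorphism $f$ of $V$ violates (3). Then $f(0)$ and $f(b)$ have norm less than $\frac12$, and so does every point of the segment joining them. The image of this segment under $f^{-1}$ is a path from $0$ to $b$. As $\|b\|>1$, the path contains a point $c$ with $\|c\|=1$. Since $P_VG(c)=c$,

$$
1=\|c\|\le\|P_VG(c)-f(c)\|+\|f(c)\|<\tfrac12+\tfrac12 ,
$$

a contradiction. This proves (3). It applies in particular whenever $e\in V$, so by (1) every functor violates (P) at $(X,G)$ with $r=2$. ∎

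## B Generalizations

### B.1 The no-go theorem in the weak topology

In [1, Appendix D.1] one takes $S_0(X)=S(X)$ and replaces (A) by a property (A′). This consists of a weak form of convergence together with the normalization

$$
F=\pm I\quad\Longrightarrow\quad F_V=\pm I|_V\ \text{ for all }V\in S(X). \tag{5}
$$

A functor is called *continuous in the weak topology* if, for every $r>0$, the condition

$$
\sup_{x\in\overline B_X(r)}|\langle F^{(j)}(x)-F(x),y\rangle|\to0\quad\text{for all }y\in X
$$

implies

$$
\sup_{x\in\overline B_V(r)}|\langle F^{(j)}_V(x)-F_V(x),y\rangle|\to0\quad\text{for all }y\in X,\ V\in S(X).
$$

**Theorem 4.** *No functor $\mathcal D\to\mathcal B$ with $S_0(X)=S(X)$ satisfies (5) and is continuous in the weak topology. In particular, none satisfies (A′) and is continuous in the weak topology.*

The argument in [1] uses the degree on a subspace of odd dimension. Taking that dimension to be one removes the need for the degree.

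*Proof.* Suppose there is such a functor. Let $X=\ell^2$ with its standard basis, let $V=\mathbb Re_1$, and let $f_t=(M_t)_V$, with $M_t$ as in (4). Since $t\mapsto M_t$ is norm-continuous, the function

$$
g(t)=\langle f_t(e_1)-f_t(0),e_1\rangle
$$

is continuous. As $M_0=I$ and $M_\pi=-I$, (5) gives $g(0)=1$ and $g(\pi)=-1$. So $g(t)=0$ for some $t$. Because $V$ is a line, this means $f_t(e_1)=f_t(0)$, which contradicts the injectivity of $f_t$. ∎

### B.2 Continuous schemes that converge at only two maps

The proof in [1] invokes (A) only at the identity and at one reflection. It therefore also excludes continuous schemes that converge just at these two maps. This refinement is not part of the theorem stated there, and none of our theorems relies on it. For completeness, we recover it by running the homotopy argument of [1] along the explicit path $U_t$ of Appendix A.2. Here we do use a standard topological fact: a reflection of a finite-dimensional sphere is not homotopic to the identity [4, Section 2.2].

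Given such a scheme, choose $V\in S_0(X)$ containing $e$ and so large that $f_t=(U_t)_V$ satisfies $\|f_t(x)-U_tx\|<\frac12$ on $\overline B_V(1)$ for $t=0,\pi$. On the unit sphere of $V$, put $h_t(x)=f_t(x)-f_t(0)$. Continuity of the scheme and injectivity of $f_t$ make $h_t$ a homotopy with values in $V\setminus\{0\}$. For $t=0,\pi$ we have $\|h_t(x)-U_tx\|<1$, so the straight-line homotopy from $h_t$ to $U_t$ also stays in $V\setminus\{0\}$. Concatenating these homotopies and dividing by the norm joins the identity of the sphere to a reflection, which is impossible.
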